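# The Exact Error Floor of First-order Personalized Federated Meta-Learning via Over-the-Air Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning can be posed as the search for an initialization that each client adapts with one gradient step. A cheap wireless implementation drops the Hessian from the meta-gradient and aggregates the remainder over the air, which leaves an error floor. We determine this floor exactly for non-convex losses, without assuming Lipschitz Hessians. Let $\alpha<1/L$ be the inner stepsize, $L$ the smoothness constant, $G$ the gradient bound and $\sigma$ the client heterogeneity. The worst-case floor of the meta-gradient norm is $\alpha L\min\{G,(1+\alpha L)\sigma\}$, whatever the fading statistics. No algorithm with a finite query budget can guarantee less than $\alpha L\min\{G,\sigma\}$, even with exact Hessians and perfect links. The first-order scheme therefore has the minimax floor when $\sigma\ge G$, and is within a factor $1+\alpha L$ of it otherwise. This optimality is due to the receiver noise: over a perfect channel, the same scheme can have a strictly higher floor.

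## Introduction

When the clients of a federated learning (FL) system hold different data, one shared model may serve many of them poorly. Model-agnostic meta-learning (MAML) (Finn, Abbeel, and Levine 2017) suggests training a shared initialization that every client then fine-tunes. This is now a standard formulation of personalized FL (Fallah, Mokhtari, and Ozdaglar 2020b).

The MAML gradient contains a Hessian, which first-order MAML (FOMAML) discards. Fallah, Mokhtari, and Ozdaglar (2020a) showed that FOMAML reaches a meta-gradient norm of order $\alpha\sigma$ and cannot converge exactly in general. Beikmohammadi, Khirirat, and Magnússon (2026) obtained upper and lower bounds of order $\alpha$ in federated reinforcement learning. Both works assume Lipschitz Hessians and locate the floor only up to constants. The finite-difference methods that remove the floor also assume Lipschitz Hessians (Fallah, Mokhtari, and Ozdaglar 2020a; Chayti and Jaggi 2024). Mishchenko, Hanzely, and Richtárik (2023) avoid this assumption, but they measure stationarity of an average of Moreau envelopes, which is a different objective.

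In wireless networks, over-the-air (OTA) computation lets all clients upload at once, at the price of fading and noise. Wen, Xing, and Simeone (2024) analyzed OTA meta-learning with second-order updates, again under Lipschitz Hessians. The closest work to ours is that of Li, Chen, and Yang (n.d.), who combined FOMAML with OTA aggregation and assumed only smoothness, bounded gradients and bounded heterogeneity. For $N$ clients and mean channel gain $\mu_h$, their bound on the squared meta-gradient norm has the floor

$$\frac8N\big((\mu_h-1)^2+\alpha^2L^2\big)(1+\alpha^2L^2)(G^2+\sigma^2).\tag{1}$$

We keep their algorithm and replace (1) by the exact worst-case value. That value does not involve the channel and vanishes for homogeneous clients. We also prove a lower bound for all algorithms. It shows that no method can remove the floor under these assumptions, and that the factor $1/N$ in (1) is incorrect. The main difficulty is that the meta-objective has no smoothness constant, so the descent lemma is unavailable. We replace it with the regularity that receiver noise gives to the distribution of the iterates.

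## System model

A server communicates with $N$ clients. Client $n$ has a loss $f_n:\mathbb R^d\to\mathbb R$, and we write $f=\frac1N\sum_nf_n$. Given an inner stepsize $\alpha>0$, the system minimizes

$$F(w)=\frac1N\sum_{n=1}^Nf_n\big(w-\alpha\nabla f_n(w)\big).\tag{2}$$

An *instance* consists of the losses and a deterministic initial point $w^0$. We assume $F^*=\inf F>-\infty$ and set $\Delta=F(w^0)-F^*$. With $v_n(w)=\nabla f_n(w-\alpha\nabla f_n(w))$, the meta-gradient is

$$\nabla F(w)=\frac1N\sum_{n=1}^N\big(I-\alpha\nabla^2f_n(w)\big)v_n(w).\tag{3}$$

## Model training procedure

We study the procedure of Li, Chen, and Yang without modification, and call it OTA-FOMAML. Round $t$ has three stages.

*1) Local Model Training:* Client $n$ computes $v_n(w^t)$ from two gradient evaluations.

*2) Analog Gradient Aggregation:* The clients transmit simultaneously, and the server obtains

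$$g^t=\frac1N\sum_{n=1}^Nh_{n,t}v_n(w^t)+\xi_t.\tag{4}$$

The gains $h_{n,t}$ are i.i.d. with mean $\mu_h>0$ and finite variance $\sigma_h^2$. The noise vectors $\xi_t\sim\mathcal N(0,\sigma_g^2I)$ are independent of each other and of the gains.

*3) Global Model Update:* The server broadcasts $w^{t+1}=w^t-\beta g^t$, where $\beta>0$ is the outer stepsize.

Performance after $T$ rounds is measured by

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2.$$

## Convergence analysis

The following conditions are imposed at every $w\in\mathbb R^d$.

**Assumption 1.** *Each $f_n$ is twice continuously differentiable, with $\|\nabla^2f_n(w)\|\le L$.*

**Assumption 2.** *Each $f_n$ satisfies $\|\nabla f_n(w)\|\le G$.*

**Assumption 3.** *The heterogeneity satisfies $\frac1N\sum_n\|\nabla f_n(w)-\nabla f(w)\|^2\le\sigma^2$.*

Li, Chen, and Yang print their third assumption for function values but apply it to gradients, so we use the standard gradient form. When $\sigma\ge G$, it follows from Assumption 2.

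Let $H_t=\frac1{N\mu_h}\sum_n|h_{n,t}|$ and $\chi=(\mathbb EH_t^2)^{1/2}\ge1$. For nonnegative gains, $\chi^2=1+\sigma_h^2/(N\mu_h^2)$. Define

$$a=\alpha L,\quad\eta=\beta\mu_h,\quad s=\sigma_g/\mu_h,\quad K=\chi(1+a)L,\quad M=\chi^2G^2+ds^2,$$

$$\varepsilon_\star=\begin{cases}a\min\{G,(1+a)\sigma\},&a\le1,\\ aG,&a>1.\end{cases}$$

**Theorem 1.** *Let Assumptions 1–3 hold, with $\sigma_g>0$ and $\eta\le1/K$. For every $\alpha>0$ and $T\ge1$, OTA-FOMAML satisfies*

$$\mathcal E_T\le\varepsilon_\star^2+\frac{C_1}{\eta T}+C_2\sqrt\eta+11KM\eta,\tag{5}$$

*where*

$$C_1=6\big(\Delta+2\alpha G\sqrt M\big),\qquad C_2=20\,aG\sqrt{KM\big(1+\chi^2G^2/s^2\big)}.$$

*In particular, $\eta=T^{-2/3}/K$ gives $\mathcal E_T\le\varepsilon_\star^2+O(T^{-1/3})$.*

*Proof.* The proof is in Appendix A. □

The next two results are converses, and in both $\alpha,L,G,\sigma$ are fixed positive numbers. The first covers all algorithms. A *query* at a point returns the values and all derivatives of all $N$ losses there, without noise.

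**Theorem 2.** *Let $N$ be even and $\epsilon\in(0,1)$. Consider any randomized algorithm that makes at most $J<\infty$ adaptive queries and outputs $\hat w$. There is a $C^\infty$ instance satisfying Assumptions 1–3, with $\Delta\le2\alpha G^2$, on which*

$$\|\nabla F(\hat w)\|\ge(1-\epsilon)\,a\min\{G,\sigma\}$$

*with probability at least $1-\epsilon$.*

*Proof.* The proof is in Appendix B. □

**Theorem 3.** *Let $N$ be even, $a<1$ and $\sigma_g>0$. Fix $\Gamma\in(0,G]$ with $\Gamma<(1+a)\sigma$. There are $c,\eta_0>0$ with the following property. For every $\eta\le\eta_0$ and $T\ge1$, there is a $C^\infty$ instance satisfying Assumptions 1–3, with $\Delta\le4\alpha G^2$, on which OTA-FOMAML has*

$$\mathcal E_T\ge a^2\Gamma^2+cT^{-1/3}.$$

*Proof.* The proof is in Appendix C. □

In the following remarks $N$ is even, and worst cases are taken over instances with $\Delta\le\Delta_0$, for a fixed $\Delta_0\ge4\alpha G^2$.

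**Remark 1.** *Let $a<1$, and choose stepsizes with $\eta\to0$ and $\eta T\to\infty$. Theorems 1 and 3 show that the worst-case value of $\mathcal E_T$ tends to exactly $\varepsilon_\star^2$. If $G<(1+a)\sigma$, we may take $\Gamma=G$. The worst-case value at the best $\eta\le\eta_0$ is then $\varepsilon_\star^2+\Theta(T^{-1/3})$, so the rate is also exact.*

**Remark 2.** *OTA-FOMAML with a uniformly chosen output iterate is among the algorithms of Theorem 2. When $\sigma\ge G$, it therefore attains the minimax floor $\alpha LG$ for every $\alpha$. When $\sigma<G$ and $a\le1$, it is within a factor $1+\alpha L$ of the minimax floor. Floor-free guarantees, including those for second-order MAML, thus need an extra assumption such as a Lipschitz Hessian.*

**Remark 3.** *Take $\mu_h=1$, $\sigma=G$ and $N>16(1+a^2)$. Then (1) is below $a^2G^2$, which Theorem 2 rules out. The factor $1/N$ enters in equation (25) of Li, Chen, and Yang, where client biases are averaged as if they were independent and centered. Their equation (21) also treats $F$ as $L$-smooth, which the assumptions do not imply. Our proof uses neither step.*

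Channel noise is known to have some benefits in OTA learning, for example for generalization (Yang et al. 2021). Here it lowers the optimization floor itself, since the limit in Theorem 1 fails over a perfect channel.

**Proposition 1.** *Let $\sigma_g=\sigma_h=0$, $\sigma\ge G$, $d\ge3$, and let $N$ be even. There is $c=c(\alpha,L,G)>0$ with the following property. For every $\eta\le1/K$ and $T\ge1$, some $C^\infty$ instance satisfying Assumptions 1–3, with $\Delta\le2\alpha G^2$, has $\|\nabla F(w^t)\|\ge aG+c$ for all $t<T$.*

Without noise, and even without bounded gradients, the loss is at most a constant factor.

**Proposition 2.** *Let only Assumptions 1 and 3 hold, with $a\le1$ and $\sigma_g\ge0$. Put $\nu^2=\sigma_h^2/(N\mu_h^2)$, and suppose $\theta=\eta L(1+2\nu^2)<1$. Then*

$$\sqrt{\mathcal E_T}\le a\sigma+\frac{1+a}{\sqrt{1-\theta}}\Big(a^2\sigma^2+\frac{2(f(w^0)-F^*)}{\eta T}+\eta L(2\nu^2\sigma^2+ds^2)\Big)^{1/2}.$$

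*Proof.* Both propositions are proved in Appendix D. □

The floor in Proposition 2 is $a(2+a)\sigma$. This is at most three times the lower bound $a\sigma$ that Theorem 2 gives for this class.

## Numerical results

We ran no training experiments. The table evaluates the formulas for the squared floor at $G=\mu_h=1$. Starred entries lie below the lower bound and are therefore not valid guarantees.

| $\alpha L$ | $\sigma$ | (1), $N=2$ | (1), $N=50$ | Exact floor $\varepsilon_\star^2$ | Lower bound, all algorithms |
|---|---|---|---|---|---|
| 0.1 | 0.1 | 0.0408 | 0.00163 | 0.000121 | 0.0001 |
| 0.1 | 1 | 0.0808 | 0.00323\* | 0.01 | 0.01 |
| 0.5 | 0.1 | 1.26 | 0.0505 | 0.005625 | 0.0025 |
| 0.5 | 1 | 2.5 | 0.1\* | 0.25 | 0.25 |

## Conclusion

We found the exact worst-case floor of OTA-FOMAML for $\alpha L<1$. When heterogeneity is unrestricted, receiver noise makes this scheme minimax optimal among all algorithms, for every $\alpha$. Two questions remain open. For $\sigma<G$ and $\alpha L\le1$, the minimax floor over all algorithms is determined only up to the factor $1+\alpha L$. The rate $T^{-1/3}$ is proved tight only for OTA-FOMAML with small constant stepsizes and $G<(1+\alpha L)\sigma$.

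## References

Altschuler, J. M.; and Chewi, S. 2024. Shifted Composition II: Shift Harnack Inequalities and Curvature Upper Bounds. *arXiv:2401.00071*.

Andriushchenko, M.; and Flammarion, N. 2022. Towards Understanding Sharpness-Aware Minimization. In *ICML*.

Beikmohammadi, A.; Khirirat, S.; and Magnússon, S. 2026. Personalized Federated Reinforcement Learning via Model-Agnostic Meta-Learning: Convergence of Exact and Hessian-Free Meta-Policy Gradients. *arXiv:2609.22833*.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Chayti, E. M.; and Jaggi, M. 2024. A New First-Order Meta-Learning Algorithm with Convergence Guarantees. *arXiv:2409.03682*.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020a. On the Convergence Theory of Gradient-Based Model-Agnostic Meta-Learning Algorithms. In *AISTATS*.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020b. Personalized Federated Learning with Theoretical Guarantees: A Model-Agnostic Meta-Learning Approach. In *NeurIPS*.

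Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-Agnostic Meta-Learning for Fast Adaptation of Deep Networks. In *ICML*.

Kornowski, G.; and Shamir, O. 2021. Oracle Complexity in Nonsmooth Nonconvex Optimization. *arXiv:2104.06763*.

Li, Z.; Chen, Z.; and Yang, H. H. n.d. First-order Personalized Federated Meta-Learning via Over-the-Air Computations.

Mishchenko, K.; Hanzely, S.; and Richtárik, P. 2023. Convergence of First-Order Algorithms for Meta-Learning with Moreau Envelopes. *arXiv:2301.06806*.

Wen, H.; Xing, H.; and Simeone, O. 2024. Pre-Training and Personalized Fine-Tuning via Over-the-Air Federated Meta-Learning: Convergence-Generalization Trade-Offs. *arXiv:2406.11569*.

Yang, H. H.; Chen, Z.; Quek, T. Q. S.; and Poor, H. V. 2021. Revisiting Analog Over-the-Air Machine Learning: The Blessing and Curse of Interference. *IEEE J. Sel. Topics Signal Process.*, 16(3): 406–419.

Zhang, J.; Lin, H.; Jegelka, S.; Sra, S.; and Jadbabaie, A. 2020. Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions. In *ICML*.

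## Appendix

### A. Proof of Theorem 1

Write

$$V=\frac1N\sum_nv_n,\qquad R=\nabla F-V,\qquad\bar v=\Big(\frac1N\sum_n\|v_n\|^2\Big)^{1/2},\qquad\Lambda=(1+a)L.$$

Each $v_n$ is $\Lambda$-Lipschitz, and (3) gives $\|R\|\le a\bar v\le aG$. Assumption 2 also gives $|F-f|\le\alpha G^2$. The update can be written as

$$w^{t+1}=w^t-\eta Y_t,\qquad Y_t=U_t(w^t)+sz_t,\qquad U_t=\frac1{N\mu_h}\sum_nh_{n,t}v_n,$$

with $z_t\sim\mathcal N(0,I)$. The map $U_t$ is $H_t\Lambda$-Lipschitz and bounded by $H_tG$. Moreover, $\mathbb E[Y_t\mid w^t]=V(w^t)$ and $\mathbb E\|Y_t\|^2\le M$.

The first lemma identifies the potential $F+\lambda f$ that yields the sharp constant. Using $f$ alone as a potential for gradients taken at displaced points is familiar from sharpness-aware minimization (Andriushchenko and Flammarion 2022).

**Lemma 1.** *Set $\lambda=0$ if $\varepsilon_\star=aG$, and $\lambda=a(1+a)$ otherwise. At every point,*

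$$\|\nabla F\|^2\le\varepsilon_\star^2+2\langle\nabla F+\lambda\nabla f,V\rangle.$$

*Proof.* Expanding $\|R\|^2=\|\nabla F-V\|^2$ gives

$$\|\nabla F\|^2\le a^2\bar v^2+2\langle\nabla F,V\rangle.\tag{6}$$

This settles the case $\varepsilon_\star=aG$.

In the other case $a\le1$. Define $Z\ge0$ by $Z^2=\frac1N\sum_n\|v_n-\nabla f_n+\nabla f\|^2$. We have $\|v_n-\nabla f_n\|\le a\|\nabla f_n\|$ and $\frac1N\sum_n\|\nabla f_n\|^2\le\sigma^2+\|\nabla f\|^2$. Hence

$$Z^2\le a^2(\sigma^2+\|\nabla f\|^2)+2\langle\nabla f,V-\nabla f\rangle+\|\nabla f\|^2\le a^2\sigma^2+2\langle\nabla f,V\rangle.\tag{7}$$

Minkowski's inequality gives $\bar v\le\sigma+Z$. By Young's inequality and (7),

$$a^2\bar v^2\le a^2(1+a)\sigma^2+a(1+a)Z^2\le a^2(1+a)^2\sigma^2+2\lambda\langle\nabla f,V\rangle.$$

Substituting this into (6) proves the claim. □

Let $k=\lceil1/(\eta K)\rceil$, so that $1\le k\eta K\le2$ and $(k-1)\eta K\le1$. For $t\ge k$, let $\mathcal G$ be the $\sigma$-field generated by $w^{t-k}$ and the gains of rounds $t-k,\dots,t$. The next lemma adapts the shift argument of Altschuler and Chewi (2024) to random gains.

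**Lemma 2.** *Let $t\ge k$. Let $P$ be the law of $w^t$ given $\mathcal G$, and let $P_\delta$ be its translate by $\delta\in\mathbb R^d$. Then*

$$\mathrm{KL}(P_\delta\|P)\le\frac{S\|\delta\|^2}{2\eta^2s^2},\qquad\text{where}\quad S=\sum_{j=t-k}^{t-1}\Big(\frac1k+\eta\Lambda H_j\Big)^2\quad\text{and}\quad\mathbb ES\le\tfrac92\eta K.$$

*Proof.* Put $\delta_j=(j-t+k)\delta/k$. Given $\mathcal G$, the sequences $w^j+\delta_j$ and $w^j$, for $t-k\le j\le t$, are Markov chains with the same starting point. Their transitions from a state $x$ are Gaussian with covariance $\eta^2s^2I$ and respective means

$$x+\delta/k-\eta U_j(x-\delta_j)\qquad\text{and}\qquad x-\eta U_j(x).$$

These means differ by at most $(1/k+\eta\Lambda H_j)\|\delta\|$. The chain rule for relative entropy and the data processing inequality give the first claim. With $m=k\eta K\in[1,2]$, we have $\mathbb ES\le k(1/k+\eta K)^2=\eta K(1+m)^2/m\le\frac92\eta K$. □

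The third lemma takes the place of the descent lemma. It uses the following transportation inequality (Boucheron, Lugosi, and Massart 2013, Lemma 4.18). If $\log\mathbb E_\Pi e^{\vartheta(\phi-\mathbb E_\Pi\phi)}\le\vartheta^2\kappa^2/2$ for all $\vartheta>0$, then every $\Pi'\ll\Pi$ satisfies

$$\mathbb E_{\Pi'}\phi-\mathbb E_\Pi\phi\le\kappa\sqrt{2\,\mathrm{KL}(\Pi'\|\Pi)}.\tag{8}$$

**Lemma 3.** *For every $t\ge0$, the quantity $D_t=\mathbb E[F(w^{t+1})-F(w^t)+\eta\langle\nabla F(w^t),V(w^t)\rangle]$ satisfies*

$$D_t\le5KM\eta^2+\tfrac12C_2\eta^{3/2}+2aG\sqrt M\,\eta\,\mathbf 1\{t<k\}.$$

*Proof.* Since $F$ is $C^1$, every polygonal path from $w^t$ to $w^{t+1}$ gives

$$D_t=\mathbb E\int\langle V(x)-V(w^t),dx\rangle+\mathbb E\int\langle R(x)-R(w^t),dx\rangle.\tag{9}$$

On a path of length $\ell$, the first integral is at most $\Lambda\ell^2/2$ and the second is at most $2aG\ell$. For $t<k$, the straight path proves the claim. Now let $t\ge k$.

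*Step 1: choice of path.* Define $\bar w^{t-k}=w^{t-k}$ and $\bar w^{j+1}=\bar w^j-\eta U_j(\bar w^j)$. The vector $\bar U=U_t(\bar w^t)$ is $\mathcal G$-measurable. Put $\bar Y=\bar U+sz_t$.

The gains and noise of round $j$ are independent of $(w^j,\bar w^j)$, so

$$\mathbb E\|w^{j+1}-\bar w^{j+1}\|^2\le(1+\eta K)^2\,\mathbb E\|w^j-\bar w^j\|^2+\eta^2ds^2.$$

Iterating gives $\mathbb E\|w^t-\bar w^t\|^2\le e^2k\eta^2ds^2\le16\eta M/K$. Therefore

$$\mathbb E\|Y_t-\bar Y\|\le4\sqrt{\eta KM}.\tag{10}$$

We use the path $w^t\to w^t-\eta\bar Y\to w^{t+1}$. Since $\|Y_t-\bar Y\|\le2H_tG$, its length satisfies $\mathbb E\ell^2\le9\eta^2M$. The first term of (9) is thus at most $5KM\eta^2$. By (10), the second segment contributes at most $8aG\eta\sqrt{\eta KM}$ to the second term.

*Step 2: the first segment.* Condition on $\mathcal G$. Let $\Pi_\theta$ be the law of $(w^t-\theta\eta\bar Y,z_t)$, and put $\phi(x,z)=-\langle R(x),\bar U+sz\rangle$. The conditional contribution of the first segment to the second term of (9) is

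$$\eta\int_0^1\big(\mathbb E_{\Pi_\theta}\phi-\mathbb E_{\Pi_0}\phi\big)\,d\theta.\tag{11}$$

Given $z_t$, the first component of $\Pi_\theta$ is the translate of $P$ by $-\theta\eta(\bar U+sz_t)$. Lemma 2 therefore gives

$$\mathrm{KL}(\Pi_\theta\|\Pi_0)\le\frac{\theta^2S\,(\|\bar U\|^2+ds^2)}{2s^2}.$$

Under $\Pi_0$, the variables $x$ and $z$ are independent. Integrate over the Gaussian $z$ first, using $\|R\|\le aG$, and then apply Hoeffding's lemma to $\langle R(x),\bar U\rangle$. This verifies the hypothesis of (8) with $\kappa^2=a^2G^2(\|\bar U\|^2+s^2)$. Hence (11) is at most

$$\frac{\eta aG}{2s}\sqrt{S\,(H_t^2G^2+s^2)(H_t^2G^2+ds^2)}.$$

The variables $S$ and $H_t$ are independent. By Cauchy–Schwarz, the expectation of this bound is at most $2aG\eta\sqrt{\eta KM(1+\chi^2G^2/s^2)}$. The two segments together contribute at most $\frac12C_2\eta^{3/2}$. □

*Proof of Theorem 1.* Sum Lemma 3 over $t<T$. Since $a\eta k\le2a/K\le2\alpha$,

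$$\eta\sum_{t<T}\mathbb E\langle\nabla F(w^t),V(w^t)\rangle\le\Delta+4\alpha G\sqrt M+T\big(5KM\eta^2+\tfrac12C_2\eta^{3/2}\big).$$

If $\lambda>0$, then $a\le1$. The inner step then does not increase any $f_n$, so $f\ge F\ge F^*$. The ordinary descent lemma for the $L$-smooth function $f$ gives

$$\eta\sum_{t<T}\mathbb E\langle\nabla f(w^t),V(w^t)\rangle\le\Delta+\alpha G^2+\tfrac12TLM\eta^2.$$

Insert these bounds into Lemma 1. Using $\lambda\le2$, $\lambda L\le K$ and $G\le\sqrt M$, we obtain (5). □

### B. Proof of Theorem 2

Finite-time impossibility results for general Lipschitz functions are due to Zhang et al. (2020) and Kornowski and Shamir (2021). We borrow from the latter the idea of hiding the good points in nested random intervals. Here the construction must be carried out on the derivative of the loss, and it must preserve integrals so that function values reveal nothing.

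All losses will depend on one coordinate $x$. Put $\Gamma=\min\{G,\sigma\}$ and $\kappa=\epsilon/(12(J+1))$.

*Step 1: a random profile.* For $y\in(0,1)$, let

$$(t_1,t_2,t_3)=\frac{(1-y^2,\;1+y^2,\;2y)}{4(1+y)}.$$

Then $t_1+t_2+t_3=\frac12$, $t_1^2+t_3^2=t_2^2$, and each $t_i\le\frac14$.

Let $\zeta_y:[0,1]\to\mathbb R$ consist of three adjacent symmetric trapezoids with signs $+,-,+$. The $i$-th has base $2t_i$, sides of slope $\pm1$, and a flat part of length $2\kappa t_i$. Its area is $(1-\kappa^2)t_i^2$, so $\int_0^1\zeta_y=0$. Near the endpoints, $\zeta_y(x)=\min\{x,1-x\}$. Its only corners are the ends of the flat parts.

The flat parts are centered at $t_1$, $\frac12+t_1-t_3$ and $1-t_3$. Since $dt_1/dy=-\frac14$ and $dt_3/dy\ge\frac18$, each center decreases in $y$ with speed at least $\frac18$. Thus, for uniform $y$, any fixed point lies in a flat part with probability at most $12\kappa$.

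*Step 2: nesting.* Fix $0<\delta\le\Gamma/(3L)$. Let $u_0$ be the periodic function that rises with slope $L$, stays flat, falls with slope $-L$, and stays flat, each over a length $\delta$. Give it the range $[\Gamma-2L\delta,\Gamma-L\delta]$, and place the origin inside a sloped piece. Its closed flat intervals are the *cells of level* $0$. Each cell is a top or a bottom.

Draw $y_1,\dots,y_{J+1}$ independently and uniformly. To obtain $u_j$ from $u_{j-1}$, add $\pm L\ell\,\zeta_{y_j}((x-c)/\ell)$ on every cell $[c,c+\ell]$ of level $j-1$. Use the plus sign on tops and the minus sign on bottoms, which removes the corners at $c$ and $c+\ell$. The new flat intervals are the cells of level $j$, and they are again tops or bottoms. Denote their union by $\mathcal Z_j$, a closed set.

Finally, repeat the operation on the cells of level $J+1$ with a fixed $C^\infty$ profile. This profile is $1$-Lipschitz, has zero integral, and equals $\min\{x,1-x\}$ near the endpoints. To construct it, take a convex combination of two smoothed zigzags with this endpoint behavior and integrals of opposite signs.

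The resulting function $u$ is $C^\infty$ and $L$-Lipschitz. It equals $u_0$ outside the cells of level $0$, so its values lie in $[\Gamma-3L\delta,\Gamma]$. Put $p(x)=\int_0^xu$ and $p_j(x)=\int_0^xu_j$. Every increment integrates to zero over its cell, so

$$p=p_j\quad\text{on the open set }\mathbb R\setminus\mathcal Z_j.\tag{12}$$

*Step 3: the instance.* Give half of the clients the loss $p$ and the other half $-p$. Assumptions 1–3 hold. Since $f\equiv0$, we have $\Delta\le2\alpha G^2$. Moreover,

$$2F'(x)=(1-\alpha u'(x))\,u(x-\alpha u(x))-(1+\alpha u'(x))\,u(x+\alpha u(x)).$$

Outside $\mathcal Z_{J+1}$ we have $|u'|=L$. For small enough $\delta$, it follows that

$$|F'(x)|\ge a(\Gamma-3L\delta)-\tfrac32L\delta\ge(1-\epsilon)a\Gamma\qquad(x\notin\mathcal Z_{J+1}).\tag{13}$$

*Step 4: the algorithm.* Fix the algorithm's random seed. We may assume that it makes exactly $J$ queries $x_1,\dots,x_J$, and we call its output $x_{J+1}$. Consider an auxiliary run that stops if $x_j\in\mathcal Z_j$ and otherwise answers the $j$-th query using $p_j$.

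In this run, $x_j$ depends only on $y_1,\dots,y_{j-1}$ and lies in at most one cell of level $j-1$. By Step 1, the run stops at any given index with probability at most $12\kappa$. With probability at least $1-\epsilon$, it therefore stops at none of the indices $1,\dots,J+1$.

On that event, (12) shows that the auxiliary and true runs coincide, and (13) applies to the output. Averaging over the seed and then fixing a suitable $(y_1,\dots,y_{J+1})$ proves the theorem. □

### C. Proof of Theorem 3

Again the losses depend on one coordinate, and $w^t$ denotes that coordinate of the iterate. We first build piecewise quadratic losses and smooth them at the end. We take $\eta_0\le1/K$. The constants $c_i$ below are positive and independent of $\eta$ and $T$.

*Step 1: the instance.* Choose $\gamma$ with $\Gamma/(1+a)<\gamma<\min\{\sigma,\Gamma\}$, and put $b=\Gamma-\gamma\in(0,a\gamma)$. Define

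$$x_0=\alpha\gamma,\qquad x_1=x_0+\frac{2b}L,\qquad\ell=\frac{x_0-b/L}2>0,\qquad r=\min\Big\{\frac\ell4,\frac bL\Big\}.$$

Let $u$ interpolate the following nodes linearly, and let it be constant beyond the extreme nodes.

| $x$ | $-x_0-\Gamma/L$ | $-x_0,\ \ell-x_0$ | $0,\ \pm2r,\ \pm\ell$ | $\pm r$ | $x_0-\ell,\ x_0$ | $x_1$ |
|---|---|---|---|---|---|---|
| $u(x)$ | $0$ | $\Gamma$ | $\gamma$ | $\gamma-Lr$ | $\gamma-b$ | $\Gamma$ |

All slopes are $0$ or $\pm L$, and $0\le u\le\Gamma$. Also $u(x)+u(-x)\le2\gamma$, with equality for $2r\le|x|\le x_1$.

Give half of the clients the loss $p(x)=\int_0^xu$ and the other half $p(-x)$. Start at $w^0=r/2$. The required bounds with $L$, $G$ and $\sigma$ all hold.

The even function $f$ satisfies $|f'|\le G/2$ and increases beyond $x_0+b/L$, which is less than $x_1\le3\alpha G$. Hence $f(w^0)-\inf f\le\frac32\alpha G^2$, and so $\Delta\le4\alpha G^2$.

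*Step 2: the drift points toward the origin.* Let $\tau(x)=x-\alpha u(x)$ and $v=u\circ\tau$. Then $2V(x)=v(x)-v(-x)$. The slopes of $\tau$ lie in $[1-a,1+a]$, and $\tau(0)=-x_0$. For $x>0$, put $y_\pm=|\tau(\pm x)+x_0|\in[(1-a)x,2x]$. The table gives

$$v(-x)=(\Gamma-Ly_-)_+,\qquad v(x)\ge\max\{\Gamma-L(y_+-\ell)_+,\ \gamma-b\}.$$

There are three cases.

- If $x\le2r$, then $y_\pm\le\ell$. Hence $v(x)=\Gamma$ and $2V(x)\ge(1-a)Lx$.
- If $2r\le x\le x_1$, then $y_+=y_-$. Hence $2V(x)\ge\min\{Ly_-,L\ell,\gamma-b\}$.
- If $x\ge x_1$, then monotonicity of $\tau$ gives $Ly_-\ge L(x_1-\alpha b)\ge2b+2L\ell$. Hence $2V(x)\ge\min\{2L\ell,\gamma-b\}$.

Since $V$ is odd, $xV(x)\ge0$ everywhere, and $|V(x)|\ge c_0$ for $|x|\ge r$.

Apply the descent lemma to the $1$-smooth function $W(x)=\frac12(|x|-r/2)_+^2$. It satisfies $W(w^0)=0$ and $W'V\ge\frac12rc_0\mathbf 1\{|x|\ge r\}$. Summing over $t$ gives

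$$\frac1T\sum_{t<T}\Pr(|w^t|\ge r)\le\frac{\eta M}{rc_0}.\tag{14}$$

*Step 3: the meta-gradient near the origin.* For $0<x<r$,

$$2F'(x)=(1+a)\Gamma-(1-a)\big(\Gamma-(1-a)Lx\big)=2a\Gamma+(1-a)^2Lx.$$

By symmetry, $F'(x)^2\ge a^2\Gamma^2+c_1|x|$ for $0<|x|<r$. The points $\pm w^t$ are almost surely not nodes, because $w^t$ has a density for $t\ge1$. Put $A=\frac1T\sum_{t<T}\mathbb E\min\{|w^t|,r\}$. Then (14) yields

$$\mathcal E_T\ge a^2\Gamma^2+c_1A-c_2\eta.\tag{15}$$

*Step 4: a lower bound on $A$.* For $t\le r/(4\eta\sqrt M)$, we have $\mathbb E|w^t-w^0|\le r/4$. Therefore

$$A\ge\frac r4\min\Big\{1,\frac r{4\eta T\sqrt M}\Big\}.\tag{16}$$

For $t\ge k$ we use Lemma 2, whose proof needs only the Lipschitz property of $U_j$. Take $\delta=s\sqrt{\eta/(5K)}$, which is at most $2r$ for small $\eta_0$. By Pinsker's inequality, the laws of $w^t$ and $w^t+\delta$ are within total variation distance $\frac12$.

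The events $\{|w^t|<\delta/2\}$ and $\{|w^t+\delta|<\delta/2\}$ are disjoint, so the first has probability at most $\frac34$. Thus $\mathbb E\min\{|w^t|,r\}\ge\delta/8$.

If $T\ge2k$, this gives $A\ge\delta/16$. If $T<2k$, then $\eta T\le4/K$, and (16) bounds $A$ below by a constant. In both cases, using (16) again,

$$A\ge c_3\max\big\{\sqrt\eta,\ \min\{1,(\eta T)^{-1}\}\big\}\ge c_3T^{-1/3}.$$

For small $\eta_0$ we have $c_2\eta\le c_1A/2$. Then (15) gives $\mathcal E_T\ge a^2\Gamma^2+\frac12c_1c_3T^{-1/3}$.

*Step 5: smoothing.* Convolve $u$ with a smooth, even probability density of small support. This preserves the bounds with $L$, $G$ and $\sigma$, and the bound on $\Delta$.

Fix $\eta$ and $T$, and let the support shrink. The smoothed $u$ converges uniformly, so the iterates converge for every channel realization. The smoothed $u'$ converges locally uniformly away from the nodes. By bounded convergence, $\mathcal E_T$ converges to the value analyzed above. The theorem follows with $c=c_1c_3/4$. □

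### D. Proofs of the propositions

**Proof of Proposition 1.** We make the iterates circle forever and then alter the Hessians at the visited points. We use three coordinates $(x,y)\in\mathbb R\times\mathbb R^2$. Half of the clients receive the loss $p$ and the other half $-p$, so $f\equiv0$ and $\Delta\le2\alpha G^2$.

*Step 1: a circular orbit.* Let $\omega$ be a fixed smooth function on $\mathbb R^2$ with compact support, equal to $1$ on the unit disc. For $0<\kappa\le L$, let $A$ and $B$ be $\kappa$ times two reflections of the plane. Choose them so that $AB/\kappa^2$ is the rotation by an angle $\varphi$ with $\cos\varphi=-\eta\alpha\kappa^2/2$. This is possible because $\eta\alpha L^2\le1$. The matrix $I+\eta\alpha AB$ is then a rotation. Set

$$p(x,y)=\gamma x+\tfrac12\,\omega(y/\rho)\,y^\top\Big(B+(A-B)\sin^2\frac{\pi x}{2\alpha\gamma}\Big)y.$$

For $\gamma\in[G/2,G]$ and $0<\rho\le\alpha G$, differentiation gives an absolute constant $C\ge1$ with

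$$\|\nabla^2p\|\le C\kappa,\qquad|\partial_xp-\gamma|\le\frac{C\kappa\rho^2}{\alpha G},\qquad\|\nabla_yp\|\le C\kappa\rho.$$

Take $\kappa=L/(2C)$. Then $\|\nabla^2p\|\le L/2$ and $\|\nabla p\|\le\gamma+C'\rho^2$, where $C'=C'(\alpha,L,G)>0$. For small $\rho$, set $\gamma=G-2C'\rho^2$, so that $\sup\|\nabla p\|<G$.

Consider a point $(0,y)$ with $\|y\|=\rho/(2+a)$. The two groups of clients adapt to $(\mp\alpha\gamma,(I\mp\alpha B)y)$ and upload $v_\pm=\pm(\gamma,A(I\mp\alpha B)y)$. Hence

$$V=(0,-\alpha ABy),\qquad\nabla F=V-\alpha(\nabla^2p)\,q,\qquad q=(\gamma,Ay).$$

The update maps $y$ to $(I+\eta\alpha AB)y$. Iterates started on this circle therefore remain on it, with $\|V\|=\alpha\kappa^2\rho/(2+a)$.

*Step 2: changing the Hessians.* Fix $L'\in(L/2,L)$. At each distinct iterate $w^t$ with $t<T$, let $X_t$ be $L'$ times a reflection, chosen so that $-X_tq$ is a positive multiple of $V$. Add to $p$ the function

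$$\tfrac12\,\psi(\|w-w^t\|)\,(w-w^t)^\top\big(X_t-\nabla^2p(w^t)\big)(w-w^t).$$

Here $\psi:[0,\infty)\to[0,1]$ is smooth, equals $1$ near $0$, vanishes beyond $\delta$, and satisfies $|r\psi'(r)|+|r^2\psi''(r)|\le\delta$. A slowly varying function of $\log r$ has these properties.

As $\delta\to0$, the gradient changes uniformly by $o(1)$. On the support of the added term, the new Hessian is $(1-\psi)\nabla^2p(w^t)+\psi X_t+o(1)$. Assumptions 1–3 therefore hold for small $\delta$.

For small $\delta$, the supports are also disjoint and avoid the adapted points. The gradients at the iterates and at the adapted points are then unchanged, and so is the trajectory. At each iterate,

$$\|\nabla F(w^t)\|=\|V\|+\alpha L'\|q\|\ge\frac{\alpha\kappa^2\rho}{2+a}+\alpha L'(G-2C'\rho^2).$$

Choose $\rho$ small and then $L'$ close to $L$. The right side exceeds $aG$ by a positive amount that depends only on $\alpha$, $L$ and $G$. □

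**Proof of Proposition 2.** Inequality (7) and the bound $\bar v\le\sigma+Z$ do not use Assumption 2. Jensen's inequality gives $\|V\|\le Z$. Consequently,

$$\|\nabla F\|\le\|V\|+a\bar v\le a\sigma+(1+a)Z.\tag{17}$$

By independence of the gains,

$$\mathbb E[\|Y_t\|^2\mid w^t]=\|V\|^2+\nu^2\bar v^2+ds^2\le(1+2\nu^2)Z^2+2\nu^2\sigma^2+ds^2.$$

All second moments are finite because the maps $v_n$ are Lipschitz. Combining the descent lemma for $f$ with (7) yields

$$(1-\theta)\,\mathbb EZ(w^t)^2\le a^2\sigma^2+\frac2\eta\,\mathbb E[f(w^t)-f(w^{t+1})]+\eta L(2\nu^2\sigma^2+ds^2).$$

Average over $t<T$ and use $f\ge F^*$. Minkowski's inequality applied to (17) then gives the stated bound. □
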